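# Rank inflation in truncated QR factorization with pivoting after a change of precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed-precision truncated QR factorization of Buttari, Mary and Pacteau casts a trailing submatrix $A$ with $n$ columns to unit roundoff $u$ once $\theta u\|A\|_F$ is below the tolerance, where $\theta=\sqrt n$. We study what this cast does to the computed rank, and whether $\theta$ can be reduced. Assume that $A$ has rank at most $r$ and that the cast matrix is factorized exactly with Businger–Golub pivoting. For $4\le r\le n<1/u$ and $1\le\theta\le\sqrt n$, we prove that the worst-case computed rank is, up to absolute constants,
$$\min\big\{n,\ n/\theta^2+r\big(1+\log^*r-\log^*(r\theta^2/n)\big)\big\},$$
where $\log^*$ is the iterated logarithm. Hence $\sqrt n$ is the smallest order of a factor $\theta(n)$ that guarantees rank $O(r)$. For $\theta=\sqrt n$ the rank is at most $(2+o(1))r$, and the constant 2 is optimal when $u$ is allowed to tend to zero. The lower bounds use round to nearest and, for sufficiently small $u$, also hold when the whole factorization is done in floating-point arithmetic.

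**Key words.** Mixed precision, QR factorization, column pivoting, numerical rank, lower bounds

**MSC codes.** 65F55, 65G50

## 1. Introduction

The cost of storing and applying a low-rank approximation depends on its rank and on the precision of its factors. Amestoy *et al.* [1] showed that the components associated with small singular values can be kept in low precision. Buttari, Mary and Pacteau [4] compute such a representation directly, by a pivoted QR factorization whose precision decreases as it proceeds. Given an absolute tolerance $\tau$, they cast the current trailing submatrix $A$, with $n$ columns, to unit roundoff $u$ when
$$\theta u\|A\|_F\le\tau,\tag{1.1}$$
with $\theta=\sqrt n$. They stop when the trailing submatrix has Frobenius norm at most $\tau$.

Their analysis bounds the error of the approximation, but not its rank. In their accuracy experiments the truncation step is unaffected by the use of mixed precision. Those experiments, however, take the pivot order and the truncation step from a preliminary factorization of the input [4, sect. 5.1]. In general a cast changes the subsequent pivots.

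The effect on the rank matters for an obvious attempt to improve the method. The factor $\sqrt n$ comes from a worst-case bound on the computed orthogonal factor, whereas the cast itself introduces an error of at most $u\|A\|_F$. One could therefore hope to use a smaller $\theta$ and switch earlier. We show that the rank limits this improvement. Our contributions are the following.

1. In section 3 we bound the number of pivots that can lie above the noise level of a matrix of numerical rank $r$. In exact arithmetic, if $\sigma_{r+1}\le\eta$ and $2\le M\le r$, at most $r(\log^*r-\log^*M+18)$ pivots are as large as $\sqrt M\eta$. We deduce upper bounds on the rank obtained after a cast.
2. In section 4 we show that this count is attained when $+18$ is replaced by $-6$. We then construct low-rank matrices whose casts attain the formula in the abstract. In particular, a matrix of rank 4 can be given rank $\Omega(n/\theta^2)$. With $\theta=\sqrt n$ and very small $u$, the rank can nearly double.
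3. In section 5 we show that these examples remain valid, for sufficiently small $u$, when the Householder transformations are also computed and applied in precision $u$.

In all the examples the truncated singular value decomposition of the cast matrix still has rank at most $r$. The inflation is thus caused by the interaction of rounding and pivoting.

Kahan's matrix [10] shows that column pivoting can miss one small singular value, and the residual after exactly $r$ steps can be exponentially far from optimal; see Gu and Eisenstat [8]. Our question is how many further steps are needed. Gilles [7] bounds the pivots by geometric means of singular values, which gives $O(r\log(\sigma_1/\eta))$ steps to reach a constant multiple of $\eta$. The closest result that we know is the determinant inequality of DeVore, Petrova and Wojtaszczyk [5]. Applied repeatedly, it gives $O(r\log\log(\sigma_1/\eta))$ steps. Bounds of order $r\log\log r$ occur for related greedy methods in ellipsoidal rounding and optimal design [11, 12]. We replace the double logarithm by an iterated logarithm and prove that the latter is necessary. The effect of a cast on the singular values themselves is studied by Boutsikas, Drineas and Ipsen [2].

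## 2. Background

We write $\sigma_j(B)$ for the singular values of $B$ in nonincreasing order, and $\nu_r(B)^2=\sum_{j>r}\sigma_j(B)^2$. The vector of all ones is $\mathbf 1$, and $\preceq$ is the positive semidefinite order. A *Sylvester matrix* is a Kronecker power of $\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$; it has entries $\pm1$ and orthogonal columns.

Let $T_0=1$ and $T_{h+1}=2^{T_h}$. We set
$$\log^*x=\min\{h\ge0:T_h\ge x\},\qquad \Delta(r,M)=\max\{0,\log^*r-\log^*M\}.$$
We will use that $T_{h+1}\ge2T_h$, and that $T_{\log^*x-2}<\log_2x$ when $\log^*x\ge2$.

### 2.1. Truncated QR factorization with Businger–Golub pivoting

At each step, the method of Businger and Golub [3] eliminates a column of largest norm in the trailing submatrix. For $B\in\mathbb R^{m\times n}$ it produces $BP=QR$, whose *pivots* $d_i=|R_{ii}|$ are nonincreasing and satisfy
$$d_i\ge\|R_{i:m,j}\|_2\quad\text{for all }j.\tag{2.1}$$
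The pivots and the trailing column norms depend on $B$ only through its Gram matrix $B^TB$. All our statements, including the lower bounds, hold for every way of breaking ties.

Let $B^{(k)}$ be the trailing submatrix after $k$ steps. The computed rank for a tolerance $\tau>0$ is
$$k_\tau(B)=\min\{k:\|B^{(k)}\|_F\le\tau\}.$$
Since $\|B^{(j-1)}\|_F^2\le nd_j^2$, we have
$$d_j^2>\tau^2/n\quad\text{for }j\le k_\tau(B).\tag{2.2}$$
The Eckart–Young theorem gives $\|B^{(k)}\|_F\ge\nu_k(B)$.

### 2.2. The precision switch

We use binary floating-point numbers with $b$ significant bits, $u=2^{-b}$, and round to nearest with ties to even. Overflow and underflow are ignored. The cast of $A$ is denoted $\widehat A$.

Rule (1.1) with $\theta=\sqrt n$ corresponds to the bound (4.1) of [4]; their criterion (4.2) differs by one in the column count. The smallest tolerance for which (1.1) permits the cast, and hence the worst one for the rank, is
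$$\tau=\theta u\|A\|_F.\tag{2.3}$$
We define $K(n,r,u,\theta)$ as the maximum of $k_\tau(\widehat A)$, with this $\tau$, over all nonzero real matrices $A$ with $n$ columns, any number of rows, and rank at most $r$. Without the cast, at most $r$ steps would be taken. With it, we still have
$$\nu_r(\widehat A)\le\|\widehat A-A\|_F\le\tau/\theta.\tag{2.4}$$
Until section 5, the cast is the only source of rounding errors.

## 3. Upper bounds on the computed rank

Following DeVore *et al.* [5], we estimate the determinant of a diagonal block of $R$. We first scale the rows of this block, so that the decay of the pivots enters only through its logarithm.

**Lemma 3.1.** *Let $i,r,q\ge1$ and $i+r+q-1\le\operatorname{rank}B$. Then*
$$d_{i+r+q-1}^{2q}\le\Big(\big(1+\tfrac qr\big)\lambda\Big)^r\prod_{j=r+1}^{r+q}\sigma_j(B)^2,\qquad\lambda=\min\Big\{r,\ 1+\ln\frac{d_i^2}{d_{i+r-1}^2}\Big\}.$$

*Proof.* Let $C$ be the principal submatrix of $R$ with indices $i,\dots,i+r+q-1$, and let $\delta_j=d_{i+j-1}$. Put $\Lambda=\operatorname{diag}(w_j)$ with $w_j=1/\delta_{\min(j,r)}$.

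For a column $c$ of $C$, the sums $s_j=\sum_{l\ge j}c_l^2$ satisfy $s_j\le\delta_j^2$ by (2.1). Summation by parts gives
$$\|\Lambda c\|_2^2=w_1^2s_1+\sum_{j=2}^r(w_j^2-w_{j-1}^2)s_j\le1+\sum_{j=2}^r\Big(1-\frac{\delta_j^2}{\delta_{j-1}^2}\Big)\le\lambda,$$
because $1-x\le\min\{1,\ln(1/x)\}$ for $0<x\le1$. Thus $\|\Lambda C\|_F^2\le(r+q)\lambda$. By the arithmetic–geometric mean inequality, the product of the $r$ largest squared singular values of $\Lambda C$ is at most $((1+q/r)\lambda)^r$.

For the other $q$ singular values we use $\sigma_j(\Lambda C)\le\sigma_j(B)/\delta_r$. Finally, $C$ is triangular, so
$$\det(\Lambda C)^2=\delta_r^{-2q}\prod_{j>r}\delta_j^2\ge(\delta_{r+q}/\delta_r)^{2q}.$$
Comparing these estimates and cancelling $\delta_r^{-2q}$ proves the lemma. ∎

The lemma says roughly that every $r$ steps replace the ratio of pivot to noise by its logarithm. The next theorem iterates this.

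**Theorem 3.2** (number of large pivots). *Let $r\ge1$, $\eta>0$ and $M\ge2$. Assume that $\sigma_{r+1}(B)\le\eta$ or that $\nu_r(B)^2\le r\eta^2$. Then at most $r(\Delta(r,M)+18)$ pivots satisfy $d_j^2\ge M\eta^2$.*

*Proof.* Under either assumption,
$$\prod_{j=r+1}^{r+q}\sigma_j(B)^2\le2^r\eta^{2q}.$$
In the second case this follows from the arithmetic–geometric mean inequality and $(r/q)^q\le e^{r/e}\le2^r$.

Let $k$ be the number of pivots in question. Put $\ell_j=\log_2(d_j^2/\eta^2)$ for $j\le k$, so that $\ell_j\ge\log_2M\ge1$, and put $\ell_j=-\infty$ for $j>k$. If $\ell_i\le x$ with $x\ge0$, Lemma 3.1 gives
$$\ell_{i+r+q-1}\le\frac rq\log_2\Big(2\big(1+\tfrac qr\big)\min\{r,1+x\}\Big).\tag{3.1}$$

Let $h_0=\max\{2,\log^*r\}$. Taking $i=1$ and $q=r$, we obtain $\ell_{2r}\le\log_2(4r)\le T_{h_0}^3$.

Suppose now that $\ell_i\le T_{h+1}^3$ for some $h\ge2$, and take $q=\lceil4r/T_h^2\rceil\le r$. Since
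$$\log_2\big(4(1+T_{h+1}^3)\big)\le3+3T_h\le4T_h,$$
inequality (3.1) gives $\ell_{i'}\le T_h^3$ at an index $i'\le i+r+4r/T_h^2$.

Let $h_1=\max\{2,\log^*M-3\}$. We apply the preceding step $\max\{0,h_0-h_1\}\le\Delta(r,M)+3$ times. As $\sum_{h\ge2}4/T_h^2<1$, we reach an index
$$i\le r(\Delta(r,M)+6)\quad\text{with}\quad\ell_i\le T_{h_1}^3.$$
If $h_1\ge3$, then $T_{h_1}^3\le T_{h_1+1}<\log_2M$, so $k<i$. If $h_1=2$, then $\ell_i\le64$, and (3.1) with $q=11r$ gives $\ell_{i+12r-1}\le\frac1{11}\log_21560<1$. Hence $k<i+12r$. ∎

Truncation in the Frobenius norm may continue past the noise level, which adds one term to the bound.

**Theorem 3.3** (truncation step). *Let $B$ have $n$ columns and $\nu_r(B)\le\tau/\theta$, where $r\ge1$ and $\tau,\theta>0$. Then*
$$k_\tau(B)\le3n/\theta^2+r\big(\Delta(r,r\theta^2/n)+19\big).$$
*The same bound holds for $K(n,r,u,\theta)$.*

*Proof.* Put $\eta^2=\tau^2/(r\theta^2)$ and $M=r\theta^2/n$. Then $\nu_r(B)^2\le r\eta^2$, and (2.2) gives $d_j^2>M\eta^2$ for $j\le k_\tau(B)$. For $M\ge2$, Theorem 3.2 applies directly.

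Let $M<2$. The number $k_0$ of pivots with $d_j^2\ge2\eta^2$ is at most $r(\Delta(r,2)+18)\le r(\Delta(r,M)+18)$. Set $q=\lceil3r/M\rceil$ and $c=q/r>1$, and suppose that $k_\tau(B)\ge k_0+r+q$. In Lemma 3.1 with $i=k_0+1$ we have $\lambda\le1+\ln(2/M)\le2/M\le c$. Therefore
$$d_{k_0+r+q}^2\le\big((1+c)c\big)^{1/c}\,\frac{\nu_r(B)^2}q\le\frac{3\eta^2}c\le M\eta^2,$$
where we used $(1+c)^{1/c}\le2$ and $c^{1/c}\le3/2$. This is a contradiction. Hence $k_\tau(B)\le k_0+r+q-1\le k_0+r+3n/\theta^2$. The last claim follows from (2.4). ∎

Exact low rank is not essential here. If the factorization of $A$ reaches the tolerance $\tau/\theta$ in $r$ steps and (1.1) holds, then $\nu_r(\widehat A)\le2\tau/\theta$. The theorem then applies with $\theta/2$.

For the rule of [4], one application of Lemma 3.1 gives a more precise result.

**Theorem 3.4.** *For $r\ge2$,*
$$K(n,r,u,\sqrt n)\le r+r\min\Big\{1+\frac1{\log_2r},\ \frac{2\ln(3+6\ln(2/u))}{\ln r}\Big\}.$$

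*Proof.* Suppose that $k_\tau(\widehat A)=r+s$ with $s\ge1$. By (2.2) and (2.4), $d_{r+s}>u\|A\|_F\ge\nu_r(\widehat A)$. Also $d_1\le2\|A\|_F$. Lemma 3.1 with $i=1$ and $q=s$, together with the arithmetic–geometric mean inequality, gives
$$s^s<\big((1+s/r)\lambda\big)^r,\qquad\lambda\le\min\{r,\ 1+2\ln(2/u)\}.$$
If $s>r$, then $s^s<(2s)^r$, so $s-r<r/\log_2r$. This proves the first bound.

In particular $s\le2r$, so $s\ln s<r\ln(3+6\ln(2/u))$. This gives the second bound if $s\ge\sqrt r$. Otherwise $s<\sqrt r\le r/\ln r$, and the second bound holds as well. ∎

## 4. Worst-case matrices

We first construct examples with idealized noise, and then show that a cast can produce this noise. Call a matrix *dyadic* if all its nonzero entries are signed powers of two. Such a matrix is unchanged by any cast.

### 4.1. A matrix with many large pivots

For $X'\in\mathbb R^{\rho\times N}$ and $X''\in\mathbb R^{\rho\times N'}$, consider
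$$W=\begin{bmatrix}I_N&0\\X'&X''\end{bmatrix}.\tag{4.1}$$
We call the first $N$ columns *noisy* and the others *clean*. Let $x_j$ be the lower part of column $j$. Suppose that a set $\mathcal S$ of noisy columns has been eliminated, and put $V=I+\sum_{j\in\mathcal S}x_jx_j^T$. The standard identity
$$\min_c\big(\|x-X_{\mathcal S}c\|_2^2+\|c\|_2^2\big)=x^TV^{-1}x$$
shows that the squared trailing norm of a remaining column is
$$1+x_j^TV^{-1}x_j\ \text{ if it is noisy},\qquad x_j^TV^{-1}x_j\ \text{ if it is clean}.\tag{4.2}$$
Likewise, the clean trailing columns have Gram matrix $X''^TV^{-1}X''$.

We will force the factorization through $h$ complete bases of $\mathbb R^\rho$. Each basis is strongly graded. The later columns are spread evenly over its grades, which keeps them from being selected until that basis is exhausted.

**Lemma 4.1.** *Let $h\ge1$, let $q_h\ge4$ be a power of 4, and define $q_{t-1}=16^{q_t}$ for $t=h,\dots,1$. Then $q_1\cdots q_h\le q_0$, and $8q_h\le T_i$ implies $8q_0\le T_{i+h}$.*

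*For every positive multiple $\rho$ of $q_1\cdots q_h$ and every $N'\ge0$, there are dyadic matrices $X'\in\mathbb R^{\rho\times h\rho}$ and $X''\in\mathbb R^{\rho\times N'}$, with squared column norms at most $q_0$, such that:*

1. *the first $h\rho$ steps on $W$ eliminate the noisy columns, with $d_j^2\ge\frac34q_h$;*
2. *after these steps, every clean column has squared trailing norm at least $\frac3{16}q_h$.*

*Proof.* The comparison with $T_i$ follows from $8q_{t-1}=2^{4q_t+3}\le2^{8q_t}$.

Write $\mathbb R^\rho=\mathbb R^{q_1}\otimes\cdots\otimes\mathbb R^{q_h}\otimes\mathbb R^w$. Let $D_t$ and $H_t$ act as the identity on all factors except the $t$-th. On that factor, $D_t$ acts as $\sqrt{q_t}\operatorname{diag}(1,2,4,\dots,2^{q_t-1})$, and $H_t$ acts as $q_t^{-1/2}$ times a Sylvester matrix. Define
$$F_0=I,\qquad X_t=F_{t-1}D_t,\qquad F_t=X_tH_t,\qquad X'=[X_1\ \cdots\ X_h].$$
Let every column of $X''$ equal $x=\frac12\sqrt{q_h}\,F_he_1$. These matrices are dyadic.

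Put $p_t=\frac{q_h}4\prod_{s>t}\|D_s\|_2^2$. Then
$$p_t\le q_t/4,\qquad0\le t\le h.\tag{4.3}$$
Indeed, equality holds for $t=h$, and by downward induction
$$p_{t-1}=q_t4^{q_t-1}p_t\le q_t^24^{q_t-2}\le16^{q_t}/4.$$
The product $q_1\cdots q_h$ and all squared column norms are at most $p_0\le q_0$.

Since $F_tF_t^T=X_tX_t^T\succeq4F_{t-1}F_{t-1}^T$, the matrices $V_t=I+\sum_{s\le t}X_sX_s^T$ satisfy
$$F_tF_t^T\preceq V_t\preceq\tfrac43F_tF_t^T.\tag{4.4}$$

Assume inductively that the eliminated columns are those of $X_1,\dots,X_{t-1}$, together with the columns of $X_t$ indexed by a proper subset $J$ of $\{1,\dots,\rho\}$. Let $\delta_j$ be the diagonal entries of $D_t$, and let $\Gamma=I+\sum_{j\in J}\delta_j^2e_je_j^T$. By (4.4),
$$F_{t-1}\Gamma F_{t-1}^T\preceq V\preceq\tfrac43F_{t-1}\Gamma F_{t-1}^T.$$
Let $\delta=\max_{j\notin J}\delta_j$, so that $\delta^2\ge q_t$. The corresponding column $y$ of $X_t$ has $y^TV^{-1}y\ge\frac34\delta^2$.

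Now let $y$ be $x$ or a column of some $X_s$ with $s>t$. Then $y=F_{t-1}D_tz$, where $\|z\|_2^2\le p_t$ and $z$ is a Kronecker product whose $t$-th factor has entries of equal modulus. Group the coordinates by the $q_t$ values of $\delta_j$. By (4.3), the sum of the $z_j^2$ over each group is at most $1/4$.

The groups with $\delta_j>\delta$ lie in $J$, so they have $\delta_j^2/\Gamma_{jj}\le1$. On the other groups $\delta_j^2/\Gamma_{jj}\le\delta_j^2$, and these values form a geometric sequence with sum at most $\frac43\delta^2$. Hence
$$y^TV^{-1}y\le\sum_j\frac{\delta_j^2}{\Gamma_{jj}}z_j^2\le\frac{q_t}4+\frac{\delta^2}3\le\frac7{12}\delta^2<\frac34\delta^2.$$
By (4.2), the next pivot column belongs to $X_t$, and the squared pivot is at least $\frac34\delta^2\ge\frac34q_h$. This proves the first claim. The second follows from (4.4), which gives $x^TV_h^{-1}x\ge\frac34\cdot\frac{q_h}4$. ∎

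This shows that Theorem 3.2 is sharp, including its leading constant.

**Theorem 4.2.** *For all $r\ge1$ and $M\ge2$ there is a matrix $B$ with $\sigma_{r+1}(B)\le1$ and at least $r(\Delta(r,M)-6)$ pivots satisfying $d_j^2\ge M$.*

*Proof.* We may assume that $h=\Delta(r,M)-5\ge2$. Let $g=\log^*M\ge1$, and let $q_h$ be the smallest power of 4 that is at least $2M$. Then $8q_h\le64T_g\le T_{g+3}$, so
$$8q_0\le T_{\log^*r-2}<\log_2r.$$
Let $\rho$ be the largest multiple of $q_1\cdots q_h$ not exceeding $r$, and take $B=W$ from Lemma 4.1 with $N'=0$. This matrix is within spectral distance 1 of a matrix of rank at most $\rho$. It has $h\rho\ge hr-hq_0$ pivots with $d_j^2\ge M$, and $hq_0\le q_0^2\le r$. ∎

### 4.2. Producing the noise by a cast

Write $\lfloor Z\rceil$ for the entrywise rounding of $Z$ to the nearest integers. Write $Z^\pm$ for the matrix in which every row $z$ of $Z$ is replaced by the two consecutive rows $z$ and $-z$. The next lemma shows that a cast followed by one elimination step can simulate rounding to integers.

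**Lemma 4.3.** *Let $u\le1/8$ and $N\ge3$. Let $Z\in\mathbb R^{\mu\times N}$ have entries of modulus at most $1/(8u)$, none in $\mathbb Z+\frac12$. Let $X=[X'\ X'']$ be dyadic, with $N$ columns in $X'$ and squared column norms at most $\mu/(2u^2)$. Define*
$$A=\begin{bmatrix}0&0&0\\2\cdot\mathbf 1&\frac32\mathbf 1\mathbf 1^T+2uZ^\pm&0\\0&2uX'&2uX''\end{bmatrix},\qquad Y=\begin{bmatrix}\lfloor Z\rceil^\pm&0\\X'&X''\end{bmatrix},\tag{4.5}$$
*where the first block row and the first block column of $A$ have size one. Then $\operatorname{rank}A\le1+\operatorname{rank}Z+\operatorname{rank}X$. If*
$$\|Y^{(j)}\|_F^2>2\theta^2\mu N+\theta^2u^2\|X\|_F^2\tag{4.6}$$
*for every way of breaking ties, then $k_\tau(\widehat A)>j+1$ for the tolerance (2.3).*

*Proof.* The rank bound follows from the block form. The entries of the central block lie in $[5/4,7/4]$, where the floating-point numbers are the multiples of $2u$. The cast therefore replaces $Z$ by $\lfloor Z\rceil$ and changes nothing else.

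The first column has squared norm $8\mu$. Before and after the cast, each column of the central block has squared norm at most $(\frac92+\frac18)\mu<5\mu$, and each column of $2uX$ has squared norm at most $2\mu$. The first column is thus the first pivot column. Since $\mathbf 1^T\lfloor Z\rceil^\pm=0$, the trailing submatrix has the same Gram matrix as $2uY$.

Finally,
$$\|A\|_F^2\le8\mu+5\mu N+4u^2\|X\|_F^2\le8\mu N+4u^2\|X\|_F^2.$$
So the right-hand side of (4.6) is at least $(\tau/(2u))^2$. ∎

To obtain the identity block in (4.1), we need a matrix of small rank whose signs form orthogonal columns. We use Kronecker powers, a known device in the study of sign rank; see [6] for that subject.

**Lemma 4.4.** *Let $W$ be as in (4.1), with $N\ge2$ and with dyadic $X',X''$ whose squared column norms are at most $\xi$, where $1\le\sqrt\xi\le1/(8u)$. Put $n=N+N'+2$, and assume that*
$$\|W^{(j)}\|_F^2>\theta^2(8N+nu^2\xi)\tag{4.7}$$
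*for every way of breaking ties. Then some matrix $A$ with $n$ columns and rank at most $\rho+2+3N^{4/5}$ has $k_\tau(\widehat A)>j$ for the tolerance (2.3).*

*Proof.* Let $4^a$ be the smallest power of 4 that is at least $N$. Let $L$ consist of the first $N$ columns of $(\mathbf 1\mathbf 1^T-4I_4)^{\otimes a}$. Its rank is at most $3^a\le3N^{4/5}$, and its entries have moduli between 1 and $3^a$. Their signs are the entries of $(\mathbf 1\mathbf 1^T-2I_4)^{\otimes a}$, which has orthogonal columns. Put $\kappa=\lceil\sqrt\xi\,\rceil$, $\mu=2\cdot4^a$ and
$$Z=\Big[\ \kappa\mathbf 1\quad\ \tfrac12\mathbf 1\mathbf 1^T+4^{-a-1}\begin{bmatrix}L\\-L\end{bmatrix}\ \Big].$$
Then $\operatorname{rank}Z\le1+3^a$, and
$$\lfloor Z\rceil=\big[\,\kappa\mathbf 1\quad\tfrac12(\mathbf 1\mathbf 1^T+G)\,\big],\qquad G^TG=\mu I,\quad G^T\mathbf 1=0.$$

Apply Lemma 4.3 to $Z$ with lower blocks $2^a[0\ X']$ and $2^aX''$. Its size conditions hold because $\kappa\le1/(8u)$ and $u^2\xi\le1$. The first column of $Y$ has squared norm $4^{a+1}\kappa^2$. The others have squared norm at most $4^a(2+\xi)$, which is smaller. After the first column is eliminated, the Gram matrix is $4^aW^TW$.

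The right-hand side of (4.6) is at most $4^a\theta^2(4(N+1)+nu^2\xi)$. Hence (4.7) implies (4.6) at step $j+1$. ∎

### 4.3. The worst-case rank

We can now determine $K$ up to absolute constants, which we have not optimized.

**Theorem 4.5.** *Let $4\le r\le n<1/u$ and $1\le\theta\le\sqrt n$. Then $2^{-12}\Phi\le K(n,r,u,\theta)\le19\Phi$, where*
$$\Phi=\min\big\{n,\ n/\theta^2+r\big(1+\log^*r-\log^*(r\theta^2/n)\big)\big\}.$$

*Proof.* Write $K=K(n,r,u,\theta)$, $M=r\theta^2/n\le r$ and $\Delta=\Delta(r,M)$. The upper bound follows from Theorem 3.3 and $K\le n$.

The assumptions give $\theta^2u^2n<1$ and $u\le1/8$. In particular, the matrix $[I_r\ 0]$ shows that $K\ge r$. It suffices to prove
$$K\ge2^{-11}n/\theta^2\qquad\text{and}\qquad K\ge2^{-6}\min\{n,r(1+\Delta)\}.\tag{4.8}$$

*First inequality.* We may assume that $n/\theta^2\ge2^{12}$. Let $p\ge8$ be the largest power of two not exceeding $n/(512\theta^2)$. Put $\mu=2p^2$, and define $Z\in\mathbb R^{\mu\times p}$ by
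$$Z_{(\alpha,\beta),j}=\frac{\alpha+2j\beta+\frac12}{2p},\qquad0\le\alpha<2p,\quad0\le\beta,j<p.$$
This matrix has rank at most 2. Its entries lie in $(0,p)$, and none is in $\mathbb Z+\frac12$.

The entries of $E=\lfloor Z\rceil-Z$ are $f(\alpha+2j\beta)$, where $f$ has period $2p$ and $f(l)=-(l+\frac12)/(2p)$ for $-p\le l<p$. With $\omega=e^{\pi\mathrm i/p}$, its first Fourier coefficient satisfies
$$f_1=\frac1{2p}\sum_{l=-p}^{p-1}f(l)\omega^{-l},\qquad|f_1|=\frac1{2p|1-\omega|}\ge\frac1{2\pi}.$$
The matrix $\Omega$ with entries $\omega^{\alpha+2j\beta}/\sqrt\mu$ has orthonormal columns. Summing first over $\alpha$ and then over $\beta$ gives $\Omega^*E=\sqrt\mu f_1I$. Thus $\sigma_p(E)\ge\sqrt\mu/(2\pi)$. Since $Z$ has rank at most 2, Weyl's inequality gives
$$\sigma_i(\lfloor Z\rceil^\pm)^2\ge2\sigma_{i+2}(E)^2\ge\mu/20,\qquad i\le p-2.$$

In Lemma 4.3 take $X$ to be a single row, with $X'=0$ and with $n-1-p$ entries equal to $p/8$ in $X''$. Then $A$ has rank at most 4, and $Y$ is block diagonal. The columns of its second block have squared norm $\mu/128$.

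After $j\le p/2$ eliminations in the first block, the Eckart–Young theorem shows that some column of that block has squared trailing norm at least
$$\frac{p-2-j}{p-j}\cdot\frac\mu{20}\ge\frac\mu{40}>\frac\mu{128}.$$
The second block is therefore untouched after $p/2$ steps. Using $\theta^2u^2n<1$, we get
$$\|Y^{(p/2)}\|_F^2-\theta^2u^2\|X\|_F^2\ge(n-2-p)\frac\mu{128}>\frac{n\mu}{256}\ge2\theta^2\mu p.$$
Lemma 4.3 gives $K>p/2\ge2^{-11}n/\theta^2$.

*Second inequality.* If $\Delta<26$ or $n<2r$, it follows from $K\ge r$. Otherwise $r>T_{25}$. Put
$$h=\min\{\lfloor\Delta/4\rfloor,\lfloor n/(2r)\rfloor\}\ge1,\qquad g=\log^*M,$$
and let $q_h$ be the smallest power of 4 that is at least $64hT_g$. Then $8q_h\le2^{11}hT_g\le T_{g+11+h}$. Since $13+2h\le\Delta$,
$$8q_0\le T_{g+11+2h}\le T_{\log^*r-2}<\log_2r.$$
We can therefore choose a multiple $\rho$ of $q_1\cdots q_h$ in $[r/4,r/2]$.

Take $W$ from Lemma 4.1, with $N=h\rho\le n/4$ and $N'=n-2-N\ge n/2$, and put $\xi=q_0$. Then
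$$\|W^{(N)}\|_F^2\ge\frac n2\cdot\frac{3q_h}{16}\ge6hMn,$$
whereas
$$\theta^2(8N+nu^2\xi)\le4\theta^2hr+q_0\le5\theta^2hr=5hMn.$$
Also $\sqrt\xi\le r/8\le1/(8u)$, so Lemma 4.4 applies. The resulting matrix has rank at most $r/2+2+3(r\log^*r)^{4/5}\le r$. Hence
$$K>h\rho\ge\min\{r\Delta/32,\ n/16\},$$
which completes the proof of (4.8). ∎

Taking $r=4$ shows that a factor $\theta$ depending only on $n$ must be $\Omega(\sqrt n)$ to guarantee rank $O(r)$. If $r$ were known, one might try $\theta=\sqrt{n/r}$, which makes the term $n/\theta^2$ equal to $r$. The theorem shows that the worst-case rank is then $\Theta(r\log^*r)$ whenever $n\ge r\log^*r$.

The matrices in this proof are exactly representable with $2b+4$ bits, because the entries of $Z$ have power-of-two denominators smaller than $16n$. Their low rank is therefore compatible with storage in a higher precision.

We finally show that the constant 2 in Theorem 3.4 is optimal.

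**Theorem 4.6.** *For every $\epsilon>0$ there are arbitrarily large $r$, and $n\ge r$, such that $K(n,r,u,\sqrt n)\ge(2-\epsilon)r$ for all sufficiently small $u$.*

*Proof.* Let $h\ge2$ be a power of two. Put $c=32h$, $q=(16c^2)^{h-1}$ and $\rho=hq$. View $\mathbb R^q$ as a Kronecker product of $h-1$ factors of dimension $16c^2$, and let $C_i$ act on the $i$-th factor as $1/4$ times a Sylvester matrix. All singular values of $C_i$ equal $c$.

Let $C$ be the $h\times h$ block matrix with $C_i$ in position $(i,i+1)$ and zeros elsewhere, and put $U=(I-C)^{-1}$. Then $U$ is unit upper triangular, with block $C_i\cdots C_{j-1}$ in position $(i,j)$ for $i<j$. It is dyadic, and its off-diagonal entries have modulus at most $1/4$. Since $C$ has $\rho-q$ singular values equal to $c$,
$$\sigma_i(U^{-1})\ge c-1,\qquad i\le\rho-q.$$

Let $H$ be the Sylvester matrix of order $\rho$, and let $D=\beta\operatorname{diag}(2^{-1},\dots,2^{-\rho})$ with $\beta$ a power of two. In (4.1) take $X'=DU$ and $X''=\frac14DH$.

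Pivoting on $[X'\ X'']$ selects the first $\rho$ columns in order. Indeed, at step $i$ column $i$ has squared trailing norm $D_{ii}^2$, and every other column has at most $(\frac1{12}+\frac14)D_{ii}^2$. These comparisons are strict. By continuity, the first $\rho$ steps on $W$ select the same columns when $\beta$ is large. Fix such a $\beta$, large enough that also $X'X'^T\succeq I$.

The trailing Gram matrix after these steps is
$$X''^T(I+X'X'^T)^{-1}X''\succeq\tfrac1{32}H^TU^{-T}U^{-1}H.$$
It has $\rho-q$ eigenvalues that are at least $\rho(c-1)^2/32$. After $\rho-2q$ further steps, the Eckart–Young theorem gives
$$\|W^{(2\rho-2q)}\|_F^2\ge q\rho(c-1)^2/32>27\rho^2.$$
With $\theta^2=n=2\rho+2\le3\rho$, the hypotheses of Lemma 4.4 hold for all sufficiently small $u$. We obtain a matrix of rank at most $r=\lfloor\rho+2+3\rho^{4/5}\rfloor$ whose computed rank exceeds $2\rho(1-1/h)$. The ratio of these two numbers tends to 2 as $h\to\infty$. ∎

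A very small $u$ is unavoidable in this theorem. By Theorem 3.4, the relative excess of the rank is $O(\log\log(1/u)/\log r)$.

## 5. Factorization in floating-point arithmetic

In the algorithm of [4], the steps that follow the cast are also done in precision $u$. In general the first of them commits errors at least as large as those of the cast, which could destroy the structure of an example. The paired rows in (4.5) make this step exact.

We consider unblocked Householder QR with the LAPACK normalization of the reflectors. Inner products are summed from top to bottom, and column norms are recomputed at each step.

**Theorem 5.1.** *Fix $Z$, $X$, $\theta$ and $j$ as in Lemma 4.3, with $2\mu$ a power of 4. Assume that $\|Y^{(j)}\|_F^2>2\theta^2\mu N$ for every way of breaking ties. For all sufficiently small $u$, the factorization of $\widehat A$ in precision $u$, with tolerance (2.3), takes more than $j+1$ steps.*

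*Proof.* The first column has squared norm $8\mu$ and the others less than $7\mu$, so it is selected when $u$ is small. Write $2\mu=4^c$. The reflector is $I-vv^T$ with $v=(1,2^{-c}\mathbf 1^T,0)^T$, and it is computed exactly.

Apart from the exact factor $2^{-c}$, the inner product of $v$ with a column of the central block is the sum of $\frac32+z_1,\frac32-z_1,\frac32+z_2,\dots$, where $|z_i|\le\frac14$. We claim that the computed sum after $i$ pairs is $3i$.

Suppose this holds for some $i\ge0$. The next addition gives $3i+\frac32+z_{i+1}+e$, where $|e|$ is at most half the spacing of the floating-point numbers at $3i+3$. The following addition has exact result $3i+3+e$. For small $u$, the number $3i+3$ is representable with an even significand. It is not a power of two, so the spacing is the same on both sides of it. The result therefore rounds to $3i+3$, which proves the claim.

The update consequently subtracts exactly $\frac32$ from each entry of the central block. The computed trailing submatrix is exactly $2uY$. Scaling by a power of two commutes with rounding, so we may regard the remaining steps as acting on $Y$, which does not depend on $u$. The squared scaled tolerance has limit superior at most $2\theta^2\mu N$ as $u\to0$.

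Suppose that, along a sequence $u\to0$, the factorization of $Y$ stops after at most $j$ steps. Pass to a subsequence on which the stopping step and the pivot order are fixed. By the backward error analysis of Householder transformations [9, Lem. 19.3 and Thm. 19.4], each computed trailing submatrix is an exact trailing submatrix, for this order, of a matrix $Y+\Delta Y$ with $\|\Delta Y\|_F=O(u)$.

Distances to the span of linearly independent columns are continuous. By induction on the step, the computed column norms converge to the exact ones, and each selected column has maximal exact trailing norm. This norm is nonzero because $Y^{(j)}\ne0$, so the selected columns remain independent. The pivot order is thus an exact Businger–Golub order for $Y$. The squared trailing norm at the stopping step then converges to a number greater than $2\theta^2\mu N$, a contradiction. ∎

In Theorems 4.5 and 4.6, the matrices $Z$ and $X$ do not depend on $u$, and $2\mu$ is $4p^2$ or $4^{a+1}$. Theorem 5.1 therefore applies to all those constructions.

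## 6. Conclusions and future work

We have determined, up to constants, the worst-case rank returned by exact Businger–Golub pivoting after a low-rank matrix is cast to a lower precision. The factor $\sqrt n$ in the switching rule of [4] was introduced to control the error. It is also, in order of magnitude, the smallest factor depending only on $n$ that controls the rank. With this factor a cast can asymptotically double the rank, but no more. With a constant factor it can raise the rank from 4 to a constant fraction of $n$.

For a fixed gap between the noise and the pivot threshold, column pivoting can overestimate the numerical rank by a factor $\log^*r+O(1)$, and this is the worst case. Since $\log^*r\le5$ for every practical $r$, the upper bound is a constant in practice. The lower bound shows that no absolute constant is valid.

Our upper bounds do not include the rounding errors made after the cast, and Theorem 5.1 does not quantify how small $u$ must be. It would be useful to remove both restrictions and to treat downdated column norms. We also leave open the sharp dependence on $u$ in Theorem 3.4, and the corresponding worst case for randomized pivoting.
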